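# Limits of the principal subspace for overlapping community detection in networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how weak a community membership can be and still be detected. We work in a degree-corrected overlapping model with a fixed number of communities, a constant fraction of pure nodes in each, and average degree of order $d\gg\log n$. Connectivity between communities is $\rho\le 1/2$ times that within them. If all non-zero memberships are at least $v$, the communities of all but $o(n)$ nodes can be recovered if and only if $v\gg\sqrt{\rho/d}+1/d$. Given $d,\rho,v$, this takes polynomial time. From the leading eigenvectors of the adjacency matrix, stored with up to $o(\min\{d,\sqrt n\})$ bits per entry and processed in any way, the threshold is instead $v\gg1/\sqrt d$. For $v\ll 1/\sqrt d$, we also construct networks on which the sparse spectral algorithms of Arroyo and Levina have no fixed point that is close to the principal subspace and has nearly the correct support.

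## 1 Introduction

The nodes of a network often fall into communities, and many nodes take part in several of them to different degrees. Mixed membership models describe this by giving each node a vector of non-negative weights (Airoldi et al., 2008; Zhang et al., 2020). When these vectors are sparse, their supports say which communities each node belongs to. Recovering the supports requires telling a small weight from a zero one.

Spectral methods estimate the weights from the leading eigenvectors of the adjacency matrix or of a related matrix. With a fixed number of well separated communities and degrees of order $d$, their row-wise error is of order $d^{-1/2}$ up to logarithms (Mao et al., 2021; Ke and Wang, 2022). Thresholding then identifies the memberships above this level. The rate $d^{-1/2}$ is minimax for estimating the weights (Jin and Ke, 2017), but this does not settle the question for their support. Support recovery has also been studied under a Dirichlet prior (Anandkumar et al., 2014) and for a fixed finite set of membership profiles (Abbe and Sandon, 2015).

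Arroyo and Levina (2020) doubt that thresholding a spectral estimate can be optimal. They instead search for a sparse non-negative basis of the principal subspace, by thresholding inside the power iteration. They show that the true basis is a fixed point for the *expected* adjacency matrix, however small its non-zero entries are. For the observed adjacency matrix, their fixed point theorem covers non-overlapping communities, and they leave more general settings open.

It is not clear in advance whether the eigenvectors lose information. In the symmetric two-block model they attain the exact recovery threshold (Abbe et al., 2020). The negative results we know of concern particular ways of using them. Zhang (2023) bounds the error of spectral clustering from below. Dhara et al. (2022) show that thresholding linear combinations of eigenvectors is suboptimal in censored block models. Xie and Xu (2023) show that the spectral embedding has an inefficient asymptotic covariance. None of these excludes a better use of the same eigenvectors.

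Here we find, up to constants, the smallest membership that can be detected with and without access to the full network. We consider a fixed number of communities, a constant fraction of pure nodes, degrees $d\gg\log n$, and planted partition connectivity with ratio $\rho\le1/2$. With the full network the answer is $\sqrt{\rho/d}+1/d$. For arbitrary functions of the leading eigenvectors at the precision stated above, which includes every polynomial precision, it is $1/\sqrt d$. Thus when $\rho=0$, memberships of size $v$ need degree $d\gg1/v$, while the eigenvectors need $d\gg1/v^2$. The iterations of Arroyo and Levina meet the same $1/\sqrt d$ barrier as long as they stay near the principal subspace.

## 2 Sparse memberships with weak entries

Let $A\in\{0,1\}^{n\times n}$ be symmetric with zero diagonal and independent entries $A_{ij}\sim\text{Bernoulli}(P_{ij})$ for $i<j$, where
$$P=\frac dn\,VBV^\top,\qquad B=(1-\rho)I_K+\rho\mathbf 1\mathbf 1^\top .\tag{1}$$
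This is the model of Zhang et al. (2020), with the connectivity matrix used in the simulations of Arroyo and Levina (2020). The non-negative eigenbasis $V\in[0,1]^{n\times K}$ absorbs the degree parameters. We write $V_i$ for its $i$th row, viewed as a column vector. For vectors, $|\cdot|$ and $|\cdot|_1$ are the Euclidean and $\ell_1$ norms.

Throughout, $K\ge2$ is fixed. The parameters $\rho\in[0,1/2]$, $v\in(0,1/2]$ and $d$ may depend on $n$, subject to
$$d/\log n\to\infty,\qquad d\le n/(2K^2).\tag{2}$$
Let $\mathcal V(v)$ be the set of $V\in[0,1]^{n\times K}$ satisfying two conditions:

- *Separation from zero:* every non-zero entry is at least $v$.
- *Pure nodes:* for each $k$, at least $n/(4K)$ rows have the form $\theta_i e_k$ with $\theta_i\in[1/2,1]$.

The loss $L(\widehat V,V)$ is the fraction of rows in which $\widehat V$ and $V$ have different supports, minimized over permutations of the columns. An estimator is *consistent* if $\sup_{V\in\mathcal V(v)}\mathbb E L(\widehat V,V)\to0$. Estimators may depend on $d,\rho,v$.

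All our lower bounds use the following family, in which no node has more than two memberships.

**Example 1.** There are three kinds of nodes.

- Each community $k$ has $\lceil n/(4K)\rceil$ *pure nodes*, with $V_i=e_k$.
- A set $\mathcal T$ of $\lfloor n/2\rfloor$ *test nodes* has $V_i=e_1+v\omega_ie_2$, where the $\omega_i\in\{0,1\}$ are independent fair coin flips.
- The remaining *bridge nodes* are divided evenly among the pairs $\{k,l\}$ of communities. Their entries in positions $k$ and $l$ lie in $[1/2,1]$, and their other entries are zero.

Probabilities in this example include the draw of $\omega$. An estimate $\widehat V$ guesses $\omega_i=1$ when $\widehat V_i$ has at least two non-zero entries. Let $L_{\mathcal T}(\widehat V)$ be the fraction of wrong guesses on $\mathcal T$. Then $L\ge L_{\mathcal T}/3$, and random guessing gives $L_{\mathcal T}\approx1/2$.

We choose the bridge rows so that they do not concentrate near a lattice. Put $w_{ij}=P_{ij}(1-P_{ij})$ for $i\ne j$ and $w_{ii}=0$. For $x\in\mathbb R^{n\times K}$ and $s\in\mathbb R^K$, define
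$$D_i(s;x)=\frac1d\sum_jw_{ij}\bigl(1-\cos\langle s,x_j\rangle\bigr).$$
The condition we need is
$$D_i(s;V)\ge c_0\min\{1,|s|^2\}\qquad\text{for all } i \text{ and all } |s|\le\sqrt d.\tag{3}$$

**Proposition 1.** *There is $c_0=c_0(K)>0$ such that, for large $n$, the bridge rows can be chosen so that (3) holds for every $\omega$.*

We fix such a choice from now on. All proofs are in the Appendix.

## 3 Support recovery from the principal subspace

### 3.1 Estimators based on the leading eigenvectors

Let the diagonal matrix $\Lambda$ hold the $K$ eigenvalues of $A$ that are largest in absolute value. Let $U\in\mathbb R^{n\times K}$ hold corresponding eigenvectors, chosen by any rule and scaled so that $U^\top U=nI_K$. Write $[u]_b=2^{-b}\lfloor2^bu\rfloor$, applied entrywise.

A *$b$-bit spectral estimator* is any function of $[U]_b$ and of one further statistic of $A$ that takes $e^{o(n)}$ values. There is no limit on its running time. We assume
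$$b=o\bigl(\min\{d,\sqrt n\}\bigr).\tag{4}$$
By (2), this allows precision $n^{-C}$ for every constant $C$. The further statistic can hold $[\Lambda]_b$, and also tuning parameters selected from a polynomial-size grid by BIC or cross-validation on $A$.

The reason for limiting precision is that exact eigenvectors can encode the whole graph. For instance, if the entries of an eigenvector are linearly independent over the rationals, its eigenvalue equation determines $A$.

Here is a simple spectral estimator. Fix a $d^{-1/2}$-net of the $K\times K$ orthogonal matrices, of size $d^{O(K^2)}$. Among the matrices
$$[U]_b\,([\Lambda]_b/d)^{1/2}\,Q\,B^{-1/2},\qquad Q\text{ in the net},$$
let $\widetilde V$ be the one whose negative part has the smallest Frobenius norm.

**Proposition 2.** *Let $2^b\ge\sqrt d$ and $V\in\mathcal V(v)$. For large $n$, with probability at least $1-1/n$, we have $\|\widetilde V-V\|_F\le C\sqrt{n/d}$ after a permutation of the columns, where $C=C(K)$. Keeping the entries of $\widetilde V$ larger than $v/2$ then gives $L\le 4C^2/(dv^2)$.*

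This is the usual spectral rate. The next theorem shows that no use of the eigenvectors detects memberships of smaller order.

**Theorem 1.** *Assume (1), (2) and (4).*

*(a) In Example 1 with $v\to0$, every $b$-bit spectral estimator satisfies, for each $\epsilon>0$,*
$$\mathbb P\Bigl(L_{\mathcal T}(\widehat V)\ge\Phi(-Cv\sqrt d)-\epsilon\Bigr)\to1,$$
*where $\Phi$ is the standard normal distribution function and $C=C(K)$.*

*(b) If $2^b\ge\sqrt d$, a consistent $b$-bit spectral estimator exists if and only if $v\sqrt d\to\infty$.*

In particular, when $v\sqrt d\to0$, no spectral estimator beats random guessing on the test nodes.

To see what is lost, take $\rho=0$. A test node with $\omega_i=0$ has no neighbors among the pure nodes of community 2. One with $\omega_i=1$ has about $dv/(4K)$, so counting them works once $dv\to\infty$. To first order, the eigenvectors add this count to a weighted count of neighbors among the bridge nodes, which fluctuates on the scale $\sqrt d$. The difficulty is to show that neither the later digits nor the other rows of $U$ can separate the two counts.

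### 3.2 A Gaussian comparison

Define
$$\Omega_i=\sum_jw_{ij}V_jV_j^\top,\qquad J=\frac dnBV^\top V,\qquad\Sigma_i=J^{-\top}\Omega_iJ^{-1},\tag{5}$$
and let $X\in\mathbb R^{n\times K}$ have independent rows $X_i\sim N(V_i,\Sigma_i)$. Up to a change of basis, this is the limit law of a single row of the spectral embedding (Athreya et al., 2016). We need a statement about all rows at once, at scales far below the noise level.

**Theorem 2.** *Assume (1), (2) and (4), and let $V\in\mathcal V(v)$ satisfy (3) with a fixed $c_0>0$. There is a set $\mathcal M$ of at most $d^{C}$ invertible $K\times K$ matrices, depending only on $d$ and $K$, such that for every set $\mathcal Y\subset\mathbb R^{n\times K}$,*
$$\mathbb P\bigl([U]_b\in\mathcal Y\bigr)\le e^{o(n)}\sum_{M\in\mathcal M}\mathbb P\bigl([XM]_b\in\mathcal Y\bigr)+o(1).\tag{6}$$
*The error terms are uniform in $V$ and $\mathcal Y$.*

So an event that is exponentially unlikely for independent Gaussian rows is unlikely for the truncated eigenvectors.

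For $d\le\sqrt n$, the range (4) is optimal for (6) up to a factor of order $\log n$. Indeed, with high probability $A$ is one of $e^{O(nd\log n)}$ graphs, while each value of $[XM]_b$ has probability at most $(C\sqrt d\,2^{-b})^{nK}$. Hence (6) fails when $b$ is a large multiple of $d\log n$.

The proof fixes a candidate value of $U$ and treats the eigenvalue equation as a linear constraint on $A$. This idea has been used to rule out arithmetic structure in eigenvectors (Tao and Vu, 2017), and it is related to the entropy method of Backhausz and Szegedy (2019). We bound the probability of the constraint by Fourier inversion, following Halász (1977). The main term resembles the one in degree sequence enumeration (McKay and Wormald, 1990). Our bound must be sharp up to a factor $e^{o(n)}$, and we obtain it by induction on the number of bits.

### 3.3 Fixed points of iterative thresholding

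The algorithms SPCA-eig and SPCA-CD of Arroyo and Levina (2020) use $A$ at every step, so Theorem 1 does not cover them. Up to a rescaling of rows or columns, one step of either algorithm has the form
$$\widehat V\mapsto\mathcal S(A\widehat V\Gamma,\lambda).$$
Here $\Gamma$ is a data-dependent $K\times K$ matrix. The map $\mathcal S(R,\lambda)$ keeps the entries with $R_{ik}>\lambda\max_l|R_{il}|$ and sets the others to zero. Let $\operatorname{dist}(\widehat V,V)$ be the spectral norm of the difference between the projections onto the two column spaces.

**Theorem 3.** *Assume (1) and (2), and consider Example 1 with $v\sqrt d\to0$. Let $\delta_n\to0$ and $\epsilon>0$. With probability tending to one,*
$$L_{\mathcal T}\bigl(\mathcal S(A\widehat V\Gamma,\lambda)\bigr)\ge\tfrac12-\epsilon$$
*simultaneously for all full-rank $\widehat V$ with $\operatorname{dist}(\widehat V,V)\le\delta_n$, all $\Gamma$, and all $\lambda\in[0,1)$. In particular, the bound holds for every fixed point of either algorithm within distance $\delta_n$ of $V$.*

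Proposition 3 of Arroyo and Levina gives a fixed point with the correct span and support when SPCA-eig is run on $P$ with $\lambda<v$. Theorem 3 shows that for $v\ll d^{-1/2}$ this does not extend to $A$, even approximately. A single step from the true basis already erases the weak memberships.

## 4 Support recovery from the full network

The noise that hides weak memberships comes from the bridge nodes. We therefore multiply $A$ by vectors concentrated on nearly pure nodes. Spectral estimates locate these nodes only to accuracy $d^{-1/2}$, so we refine the vectors by repeatedly selecting the nodes with the fewest edges to the other communities. The last step thresholds connectivities to estimated communities, in the spirit of Anandkumar et al. (2014).

> **Algorithm 1.** Support recovery through pure nodes.
>
> **Input:** $A$, the parameters $K,d,\rho,v$, and $\widetilde V$ from Proposition 2 with $b=\lceil\log_2d\rceil$.
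>
> 1. Put $\alpha=1/(16K)$ and $\mathcal X=\{x\in[0,1]^n:\sum_i x(i)\,|\widetilde V_i|_1=\alpha n\}$.
> 2. For each $k$, let $x_k$ minimize $\sum_ix(i)\sum_{l\ne k}|\widetilde V_{il}|$ over $x\in\mathcal X$.
> 3. Repeat $\lceil\log_2d\rceil$ times: simultaneously for all $k$, replace $x_k$ by a minimizer of $x^\top A\sum_{l\ne k}x_l$ over $x\in\mathcal X$.
> 4. Compute $R=(\alpha d)^{-1}A\,[x_1,\dots,x_K]\,B^{-1}$.
>
> **Return** $\widehat V$, obtained by setting to zero the entries of $R$ that are at most $v/2$.

Each minimization is a fractional knapsack problem and is solved by sorting. For fixed $K$, the whole procedure takes polynomial time. If a step is undefined, here or in the construction of $\widetilde V$, we return zero.

**Theorem 4.** *Assume (1) and (2), and let $r=\sqrt{\rho/d}+1/d$.*

*(a) For large $n$ and every $V\in\mathcal V(v)$, Algorithm 1 satisfies $L(\widehat V,V)\le Cr/v$ with probability at least $1-2/n$, where $C=C(K)$.*

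*(b) A consistent estimator exists if and only if $v/r\to\infty$.*

The ratio between the thresholds in Theorems 1 and 4 is of order $\min\{\rho^{-1/2},\sqrt d\}$. It is unbounded whenever $\rho\to0$.

## 5 Discussion

The principal subspace of $P$ determines the support of the memberships. Its empirical version, at the precision (4), misses memberships that a count of edges reveals. This confirms, for small $\rho$, that thresholding a function of the leading eigenvectors is suboptimal. Moving the threshold inside the power iteration leaves the barrier in place near the principal subspace, whereas restricting the multiplication to nearly pure nodes removes it.

Our results concern fixed $K$, the connectivity matrix in (1), and recovery for all but $o(n)$ nodes. The algorithms take $d,\rho,v$ as known. The lower bounds of Section 3 do not cover eigenvectors of other matrices, or fixed points far from the principal subspace. We also do not determine how many bits beyond (4) are needed before the eigenvectors reveal weaker memberships.

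## References

Abbe, E., Fan, J., Wang, K., and Zhong, Y. (2020). Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.*, 48.

Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *FOCS*.

Airoldi, E. M., Blei, D. M., Fienberg, S. E., and Xing, E. P. (2008). Mixed membership stochastic blockmodels. *J. Mach. Learn. Res.*, 9.

Anandkumar, A., Ge, R., Hsu, D., and Kakade, S. M. (2014). A tensor approach to learning mixed membership community models. *J. Mach. Learn. Res.*, 15.

Arroyo, J. and Levina, E. (2020). Overlapping community detection in networks via sparse spectral decomposition. arXiv:2009.10641.

Athreya, A., Priebe, C. E., Tang, M., Lyzinski, V., Marchette, D. J., and Sussman, D. L. (2016). A limit theorem for scaled eigenvectors of random dot product graphs. *Sankhya A*, 78.

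Backhausz, Á. and Szegedy, B. (2019). On the almost eigenvectors of random regular graphs. *Ann. Probab.*, 47.

Dhara, S., Gaudio, J., Mossel, E., and Sandon, C. (2022). The power of two matrices in spectral algorithms. arXiv:2210.05893.

Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 8.

Jin, J. and Ke, Z. T. (2017). A sharp lower bound for mixed-membership estimation. arXiv:1709.05603.

Ke, Z. T. and Wang, J. (2022). Optimal network membership estimation under severe degree heterogeneity. arXiv:2204.12087.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.*, 43.

Mao, X., Sarkar, P., and Chakrabarti, D. (2021). Estimating mixed memberships with sharp eigenvector deviations. *J. Amer. Statist. Assoc.*, 116.

McKay, B. D. and Wormald, N. C. (1990). Asymptotic enumeration by degree sequence of graphs of high degree. *European J. Combin.*, 11.

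Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.*, 33.

Tao, T. and Vu, V. (2017). Random matrices have simple spectrum. *Combinatorica*, 37.

Xie, F. and Xu, Y. (2023). Efficient estimation for random dot product graphs via a one-step procedure. *J. Amer. Statist. Assoc.*, 118.

Zhang, A. Y. (2023). Fundamental limits of spectral clustering in stochastic block models. arXiv:2301.09289.

Zhang, Y., Levina, E., and Zhu, J. (2020). Detecting overlapping communities in networks using spectral methods. *SIAM J. Math. Data Sci.*, 2.

## A Appendix

Throughout, $n$ is large. The constants $c,C>0$ may change from line to line. They depend only on $K$ and, where (3) is assumed, on $c_0$. For matrices, $O(\cdot)$ and $o(\cdot)$ refer to the Frobenius norm. We write
$$g(u)=1-\cos u,\qquad\xi=(A-\mathbb EA)V.$$

By Lei and Rinaldo (2015, Theorem 5.2), a graph with independent edges satisfies $\|A-\mathbb EA\|\le C\sqrt{\bar d}$ with probability at least $1-1/n$, provided $\bar d\ge\max\{n\max_{ij}P_{ij},\log n\}$. With this probability,
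$$\|A-P\|\le C\sqrt d,\qquad\|\xi\|_F\le C\sqrt{nd}.\tag{7}$$

**Lemma 1.** *There is a set $\mathcal M$ of at most $d^C$ matrices with $\|M\|,\|M^{-1}\|\le C$, depending only on $d$ and $K$, with the following property. On the event (7), the eigenvalues in $\Lambda$ lie in $[cd,Cd]$, and some $\widehat M\in\mathcal M$ satisfies*
$$\widehat M\Lambda=J\widehat M+O(\sqrt d),\qquad U=(V+\xi J^{-1})\widehat M+O(\sqrt n/d)=V\widehat M+O(\sqrt{n/d}).\tag{8}$$

*Proof.* We have $cnI\preceq V^\top V\preceq CnI$ and $I/2\preceq B\preceq KI$. So the non-zero eigenvalues of $P$ and the singular values of $J$ are of order $d$. Weyl's inequality gives the claim on $\Lambda$.

Put $M_0=(d/n)BV^\top U\Lambda^{-1}$. Then
$$U=AU\Lambda^{-1}=VM_0+(A-P)U\Lambda^{-1}=VM_0+O(\sqrt{n/d}).$$
Hence $M_0$ and $M_0^{-1}$ are bounded, and $M_0\Lambda=(d/n)BV^\top U=JM_0+O(\sqrt d)$. It follows that $M_0\Lambda^{-1}=J^{-1}M_0+O(d^{-3/2})$. Therefore
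$$(A-P)U\Lambda^{-1}=\xi M_0\Lambda^{-1}+O(\sqrt n/d)=\xi J^{-1}M_0+O(\sqrt n/d).$$
Round the entries of $M_0$ to multiples of $1/d$ to obtain $\widehat M$. ∎

### Proof of Proposition 1

Draw the two non-zero entries of each bridge row independently and uniformly from $[1/2,1]$. Consider the bridge nodes of one pair, and let $z_j\in[1/2,1]^2$ be their non-zero entries. We claim that, with probability tending to one, the average of $g(\langle u,z_j\rangle)$ is at least $c\min\{1,|u|^2\}$ for all $|u|\le\sqrt d$.

For $|u|\ge1$, the characteristic function of $z_j$ has modulus at most $1-c$. The claim follows from Hoeffding's inequality and a union bound over a net. For $|u|\le1$, use $g(\langle u,z_j\rangle)\ge c\langle u,z_j\rangle^2$ and the convergence of the second moment matrix. Fix a draw for which the claim holds for all pairs.

Every node $i$ has an entry $V_{ik}\ge1/2$. Then $w_{ij}\ge d/(8n)$ for every bridge node $j\ne i$ that belongs to community $k$. Given $s$, choose $l\ne k$ with $|(s_k,s_l)|\ge|s|/\sqrt K$, and apply the claim to the pair $\{k,l\}$. Omitting $j=i$ costs at most $Cn^{-1}\min\{1,|s|^2\}$. ∎

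### Proof of Proposition 2

Work on the event (7). By (8) and $U^\top U=nI$, we have $\widehat M\widehat M^\top=n(V^\top V)^{-1}+O(d^{-1/2})$. Hence
$$\widehat M\Lambda\widehat M^\top=J\widehat M\widehat M^\top+O(\sqrt d)=dB+O(\sqrt d).$$
So $\widehat M(\Lambda/d)^{1/2}=B^{1/2}Q_0+O(d^{-1/2})$ for some orthogonal $Q_0$. The candidate indexed by $Q$ therefore equals $VH+O(\sqrt{n/d})$, where $H=B^{1/2}Q_0QB^{-1/2}$ satisfies $HBH^\top=B$.

Taking $Q$ near $Q_0^\top$ gives a candidate with negative part $O(\sqrt{n/d})$. The selected candidate has the same property. Its pure rows show that the entries of the selected $H$ are at least $-Cd^{-1/2}$.

Let $h_k$ be the positive part of row $k$ of $H$, so that $h_k^\top Bh_l=B_{kl}+O(d^{-1/2})$. For non-negative vectors,
$$u^\top Bu'=(1-\rho)\langle u,u'\rangle+\rho|u|_1|u'|_1.\tag{9}$$
The case $k=l$ gives $|h_k|_1\ge1-Cd^{-1/2}$. The case $k\ne l$ then gives $\langle h_k,h_l\rangle\le Cd^{-1/2}$. Thus each $h_k$ has an entry at least $1/(2K)$, in a position where all the other rows are $O(d^{-1/2})$. These $K$ positions are distinct. Since $h_k^\top Bh_k=1+O(d^{-1/2})$, the matrix $H$ is within $O(d^{-1/2})$ of a permutation matrix.

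This proves the Frobenius bound. A row that has the wrong support after thresholding contains an entry with error at least $v/2$, which gives the bound on $L$. ∎

### Proof of Theorem 1

We use Theorem 2, proved below. Let $X^\omega$ be the Gaussian matrix associated with $V=V^\omega$, and let $\Sigma_i^\omega$ be its row covariances. Letting $s\to0$ in (3) gives $\Omega_i\succeq cdI$, so the eigenvalues of $\Sigma_i^\omega$ are of order $1/d$. By (5), $\Sigma_i^\omega=\Sigma_i^0+O(v/d)$.

Let $Y^\omega$ have independent rows $N(V_i^\omega,\Sigma_i^0)$. Since $v\to0$, the likelihood ratio of $X^\omega$ to $Y^\omega$ has second moment $e^{o(n)}$. By Cauchy–Schwarz, for every measurable set $E$,
$$\mathbb P(X^\omega\in E)\le e^{o(n)}\,\mathbb P(Y^\omega\in E)^{1/2}.\tag{10}$$

Now draw $\omega$ uniformly and observe $Y=Y^\omega$. Given $Y$, the $\omega_i$ are independent. Any guess of $\omega_i$ is wrong with conditional probability at least
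$$p_i=\min\{\mathbb P(\omega_i=0\mid Y_i),\ \mathbb P(\omega_i=1\mid Y_i)\}.$$
The $p_i$ are independent. The mean of $p_i$ is the Bayes error between two Gaussians at Mahalanobis distance $O(v\sqrt d)$, so it is at least $p=\Phi(-Cv\sqrt d)$. Apply Hoeffding's inequality first to the $p_i$, and then conditionally on $Y$. This shows that any function of $Y$ has $L_{\mathcal T}<p-\epsilon$ with probability at most $2e^{-\epsilon^2|\mathcal T|/2}$.

Given a spectral estimator, let $\mathcal Y_\omega$ be the set of grid points $y$ at which it has $L_{\mathcal T}<p-\epsilon$ for *some* value of the further statistic. A union bound over these values gives, for each $M\in\mathcal M$,
$$\mathbb E_\omega\,\mathbb P\bigl([Y^\omega M]_b\in\mathcal Y_\omega\bigr)\le e^{o(n)-\epsilon^2|\mathcal T|/2}.$$
By (6), (10) and Jensen's inequality,
$$\mathbb E_\omega\,\mathbb P\bigl([U]_b\in\mathcal Y_\omega\bigr)\le e^{o(n)-\epsilon^2|\mathcal T|/4}+o(1)\to0.$$
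This proves (a).

In (b), sufficiency is Proposition 2. For necessity, apply (a) along a subsequence on which $v\sqrt d$ is bounded. ∎

### Proof of Theorem 2

Assume (3) and (4), so that $cdI\preceq\Omega_i\preceq CdI$. Write
$$\varphi=\prod_{i=1}^n(2\pi)^{-K/2}(\det\Omega_i)^{-1/2}.$$
By (1), there are bounded functions $\phi_p,\psi_p$ such that, for all $i$ and $j$,
$$P_{ij}(1-P_{ij})=\frac dn\sum_{p\le C}\phi_p(i)\psi_p(j).\tag{11}$$

Lemma 2 bounds a Fourier integral. Lemma 3 uses it to prove (6) for values of $[U]_b$ without arithmetic structure. An induction on the number of bits then shows that the other values are unlikely.

**Lemma 2.** *Let $x=V+O(\sqrt{n/d})$ be deterministic, and let $0<T\le2^b$. Suppose that $D_i(s;x)\ge c\min\{1,|s|^2\}-o(1)$ for all $i$ and $s\in[-2T,2T]^K$. Put $a_{ij}(t)=\langle t_i,x_j\rangle+\langle t_j,x_i\rangle$. If $\widetilde w_{ij}=(1+o(1))w_{ij}$ uniformly, then*
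$$(2\pi)^{-nK}\int_{[-T,T]^{n\times K}}\exp\Bigl(-\sum_{i<j}\widetilde w_{ij}\,g(a_{ij}(t))\Bigr)\,dt\le e^{o(n)}\varphi.$$

*Proof.* Fix a small $\epsilon>0$. The constants $c,C$ do not depend on it. Define
$$h_i(t)=\frac1d\sum_jw_{ij}g(a_{ij}(t)),\qquad F(t)=\{i:\ h_i(t)>\epsilon^4\ \text{ or }\ |x_i-V_i|>1\}.$$
At most $Cn/d$ nodes have $|x_i-V_i|>1$. So the pairs that meet $F=F(t)$ contribute to the integrand a factor at most
$$\exp\bigl(-\epsilon^4d|F|/4+C\epsilon^4n\bigr).\tag{12}$$
Since $b=o(d)$, the region $|F|\ge\epsilon^2n$ contributes at most $e^{-c\epsilon^6dn}$. This is negligible, because $\varphi\ge(Cd)^{-nK/2}$. From now on, assume $|F|<\epsilon^2n$.

*Step 1: dividing the domain into classes.* Let $m=\lceil C\epsilon^{-8}(b+\log n)\rceil$. For each $t$ there are indices $j_1,\dots,j_m$ such that, for all $i$ and all $s\in[-2T,2T]^K$,
$$\frac n{md}\sum_{p=1}^mw_{ij_p}g(a_{ij_p}(t))\le h_i(t)+\epsilon^4,\qquad\frac n{md}\sum_{p=1}^mw_{ij_p}g(\langle s,x_{j_p}\rangle)\ge D_i(s;x)-\epsilon^4.\tag{13}$$
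Indeed, independent uniform indices work with positive probability. This follows from Hoeffding's inequality and a union bound over $i$ and a $1/n$-net of values of $s$. The net suffices because $|x_j|\le C\sqrt n$.

Choose the lexicographically first such sequence. Put two points $t$ in the same class if they have the same set $F$, the same indices, and the same $t_{j_1},\dots,t_{j_m}$ after rounding to multiples of $1/n$. For each $F$, the number of classes is at most $\exp(Cm(b+\log n))$. This is $e^{o(n)}$, since $b=o(\sqrt n)$.

Let $t,t'$ be in one class, and let $i\notin F$. We have
$$\langle t_i-t_i',x_{j_p}\rangle=a_{ij_p}(t)-a_{ij_p}(t')+O(1/n).$$
Also $g(u_1+u_2+u_3)\le3\sum_k g(u_k)$, because $\sqrt g$ is subadditive. So (13) gives $D_i(t_i-t_i';x)\le C\epsilon^4$. By the hypothesis on $D_i$,
$$|t_i-t_i'|\le C\epsilon^2\qquad(i\notin F).\tag{14}$$

*Step 2: integrating over one class.* Fix a class and a point $t'$ in it. Call a pair $\{i,j\}\subset F^c$ *regular* if $|a_{ij}(t')-2\pi k_{ij}|\le\epsilon$ for some integer $k_{ij}$. For $i\notin F$ we have $h_i(t')\le\epsilon^4$. So the irregular pairs in $F^c$ that contain $i$ have total weight $\sum_j w_{ij}\le C\epsilon^2d$.

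By (14), every $t$ in the class satisfies $|a_{ij}(t)-2\pi k_{ij}|\le2\epsilon$ on regular pairs. Thus the integrand is at most (12) times
$$\exp\Bigl(C\epsilon^4n-\frac{1-C\epsilon^2}2\sum_{\text{regular}}w_{ij}\bigl(a_{ij}(t)-2\pi k_{ij}\bigr)^2-\frac12\sum_{i\notin F}|t_i-t_i'|^2\Bigr).\tag{15}$$
Here (14) allowed us to insert the last sum at the price of the term $C\epsilon^4n$.

As a function of $(t_i)_{i\notin F}$, the expression (15) is Gaussian, with a precision matrix $\Psi\succeq I$. For $u=(u_i)_{i\notin F}$,
$$\sum_{\text{regular}}w_{ij}a_{ij}(u)^2\ge\sum_{i\notin F}u_i^\top\Omega_iu_i+\sum_{i,j\notin F}P_{ij}(1-P_{ij})\langle u_i,x_j\rangle\langle u_j,x_i\rangle-C\epsilon^2d\|u\|_F^2.$$
To see this, add the irregular pairs, expand the square, and use $\sum_{j\notin F}w_{ij}x_jx_j^\top=\Omega_i+O(\epsilon^2d+\sqrt d)$. The terms with $i=j$ contribute only $O(d/n)\|u\|_F^2$.

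By (11), the middle term vanishes on a subspace of codimension at most $C$. Apply the min–max principle to $\Psi$ relative to the block diagonal matrix with blocks $\Omega_i$. All but $C$ of the relative eigenvalues are at least $1-C\epsilon^2$, and the rest are at least $c/d$. Hence
$$\det\Psi\ge e^{-C\epsilon^2n}d^{-C}\prod_{i\notin F}\det\Omega_i.$$

Now integrate (15) over all $(t_i)_{i\notin F}$, and bound the integral over each remaining $t_i$ by $(2T)^K$. Including the factor $(2\pi)^{-nK}$, the class contributes at most
$$e^{C\epsilon^2n+o(n)}\,\varphi\,\gamma^{|F|},\qquad\text{where }\ \gamma=(C2^b\sqrt d)^Ke^{-\epsilon^4d/4}=o(1).$$
Summing over the classes and over $F$ gives $e^{C\epsilon^2n+o(n)}(1+\gamma)^n\varphi$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

Let $\mathcal G$ be the event that (7) holds, that $\max_i|\xi_i|\le C\sqrt{d\log n}$, and that
$$\Xi=\sum_{i\ne j}w_{ij}\langle\Omega_i^{-1}\xi_i,V_j\rangle\langle\Omega_j^{-1}\xi_j,V_i\rangle\quad\text{satisfies}\quad|\Xi|\le\sqrt n.$$
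We check that $\mathbb P(\mathcal G)\to1$. The bound on $\max_i|\xi_i|$ is Bernstein's inequality. To bound $\Xi$, add the terms $i=j$ with weights $P_{ii}(1-P_{ii})$; their total expectation is $O(1)$. By (11), the result is $d/n$ times a sum of at most $C$ products of two linear forms in the centered edges. Each form has coefficients $O(1/d)$, and hence variance $O(n/d)$. So $\mathbb E|\Xi|\le C$, and Markov's inequality applies.

Put $\beta_0=\lceil0.6\log_2d\rceil$. We may assume $b\ge\beta_0$, because a coarser truncation is a function of a finer one. For a constant $\kappa>0$ chosen below, let
$$\mathcal D_\beta=\bigl\{y\in\mathbb R^{n\times K}:\ D_i(s;y)\ge\kappa\ \text{ for all } i\text{ and }1\le|s|\le2^\beta d^{-2/3}\bigr\}.$$

**Lemma 3.** *Uniformly over integers $\beta\in[\beta_0,b]$ and $y\in\mathcal D_\beta$,*
$$\mathbb P\bigl(\mathcal G,\ [U]_\beta=y\bigr)\le e^{o(n)}\sum_{M\in\mathcal M}\mathbb P\bigl([XM]_\beta=y\bigr).$$

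*Proof.* Put $\eta=2^{-\beta}\le d^{-0.6}$. The matrix $[\Lambda]_\beta$ takes $e^{o(n)}$ values. So it suffices to bound the probability of each non-empty event
$$\mathcal E=\mathcal G\cap\{[U]_\beta=y,\ [\Lambda]_\beta=\ell,\ \widehat M=M\}$$
by $e^{o(n)}\mathbb P([XM]_\beta=y)$.

Put $x=yM^{-1}$. By (8), $x=V+O(\sqrt{n/d})$, and every graph in $\mathcal E$ satisfies
$$\xi=(x-V)J+O(\sqrt n\,d^{0.4}).\tag{16}$$
Let $\xi^0$ and $\Xi^0$ be the values of $\xi$ and $\Xi$ at one fixed graph in $\mathcal E$. Put
$$\vartheta_i=\Omega_i^{-1}\xi_i^0,\qquad N=\sum_i\langle\vartheta_i,\xi_i^0\rangle=O(n).$$

*Step 1: tilting.* Let $\widetilde{\mathbb P}$ have density proportional to $e^{\langle\vartheta,\xi\rangle}$ with respect to $\mathbb P$. We have
$$\langle\vartheta,\xi\rangle=\sum_{i<j}\gamma_{ij}(A_{ij}-P_{ij}),\qquad\gamma_{ij}=\langle\vartheta_i,V_j\rangle+\langle\vartheta_j,V_i\rangle=O\bigl(\sqrt{\log n/d}\bigr).$$
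Under $\widetilde{\mathbb P}$ the edges are independent, with variances $\widetilde w_{ij}=(1+o(1))w_{ij}$. Moreover,
$$\log\mathbb Ee^{\langle\vartheta,\xi\rangle}=\frac{1+o(1)}2\sum_{i<j}w_{ij}\gamma_{ij}^2=\frac{1+o(1)}2(N+\Xi^0)=\frac N2+o(n).$$
On $\mathcal E$, (16) and $\|\vartheta\|_F\le C\sqrt{n/d}$ give $\langle\vartheta,\xi\rangle=N+o(n)$. Therefore
$$\mathbb P(\mathcal E)\le e^{-N/2+o(n)}\,\widetilde{\mathbb P}(\mathcal E).\tag{17}$$

*Step 2: the eigenvalue equation.* On $\mathcal E$, the matrix $\Delta=U-y$ lies in $[0,\eta)^{n\times K}$. From $AU=U\Lambda$,
$$Ay=y\ell+\Delta\ell-P\Delta-(A-P)\Delta+U(\Lambda-\ell).$$
The last two terms are $O(\eta\sqrt{nd})$. The term $P\Delta$ is $O(\eta d\sqrt n)$ and lies in a fixed subspace of dimension $K^2$.

Put $T=1/(\eta d^{3/4})$, and cover the possible values of $P\Delta$ by $d^C$ balls of radius $\sqrt n/T$. It follows that, on $\mathcal E$, the matrix $Ax$ is within $C\sqrt n/T$ of one of $d^C$ fixed translates of the parallelepiped
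$$\Pi=[0,\eta]^{n\times K}\,\ell M^{-1}.$$

The $\delta\sqrt q$-neighborhood of $[0,1]^q$ has volume at most $e^{3\sqrt\delta q}$. Indeed, its indicator at $z$ is at most
$$\exp\Bigl(\sqrt\delta\, q-\delta^{-1/2}\sum_{p=1}^q\operatorname{dist}(z_p,[0,1])\Bigr),$$
whose integral is $e^{\sqrt\delta q}(1+2\sqrt\delta)^q$. Map $\Pi$ linearly onto the unit cube, and apply this with $q=nK$ and $\delta=Cd^{-1/4}$. For any fixed $C$, the $C\sqrt n/T$-neighborhood of $\Pi$ thus has volume at most $e^{o(n)}\operatorname{vol}\Pi$.

*Step 3: Fourier inversion.* Let $\zeta\in\mathbb R^{n\times K}$ be independent of $A$, with independent entries of density proportional to $(\sin(u/4)/u)^4$. These entries have finite variance, and their characteristic function is supported in $[-1,1]$.

The characteristic function of a Bernoulli variable with variance $w$ has modulus $(1-2wg(u))^{1/2}\le e^{-wg(u)}$. Also $\langle t,Ax\rangle=\sum_{i<j}A_{ij}a_{ij}(t)$. So under $\widetilde{\mathbb P}$, the density of $Ax+\zeta/T$ is at most the left side of the inequality in Lemma 2.

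We check the hypothesis of that lemma for $s\in[-2T,2T]^K$. If $|M^{-1}s|\ge1$, then $D_i(s;x)=D_i(M^{-1}s;y)\ge\kappa$, because $CT\le2^\beta d^{-2/3}$. Otherwise $|s|\le C$, so $D_i(s;x)=D_i(s;V)+O(d^{-1/2})$, and (3) applies.

The density is therefore at most $e^{o(n)}\varphi$. Since $\|\zeta\|_F\le C\sqrt n$ with probability at least $1/2$, Step 2 and (17) give
$$\mathbb P(\mathcal E)\le e^{-N/2+o(n)}\,\varphi\,\operatorname{vol}\Pi.\tag{18}$$

*Step 4: the Gaussian probability.* The matrix $(X-V)J$ has independent rows with laws $N(0,\Omega_i)$. The event $[XM]_\beta=y$ says that it lies in
$$(x-V)J+[0,\eta)^{n\times K}M^{-1}J.$$
This set has volume $|\det J/\det\ell|^n\operatorname{vol}\Pi$, which is $e^{o(n)}\operatorname{vol}\Pi$ by (8). By (16), each of its points is within $C\sqrt n\,d^{0.4}$ of $\xi^0$. The Gaussian density on it is therefore $e^{-N/2+o(n)}\varphi$. So $\mathbb P([XM]_\beta=y)$ equals the right side of (18) up to a factor $e^{o(n)}$. ∎

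*Induction on the number of bits.* For $u\in\mathbb R^K$, put $\tau_j=\exp(-u^\top\Sigma_ju/2)$. Then
$$\mathbb Eg(\langle u,X_j\rangle)=1-\tau_j\cos\langle u,V_j\rangle\ge\max\bigl\{g(\langle u,V_j\rangle)/2,\ 1-\tau_j\bigr\}.$$
Take $u=Ms$ with $M\in\mathcal M$ and $|s|\ge1$. If $|u|\le\sqrt d$, use the first bound and (3). Otherwise use the second bound, together with $\Sigma_j\succeq(c/d)I$ and $\sum_jw_{ij}\ge cd$. In both cases $\mathbb ED_i(s;XM)\ge4\kappa$ for a constant $\kappa>0$, and this defines $\kappa$.

The quantity $D_i(s;XM)$ is a sum of $n$ independent terms in $[0,C/n]$. Apply Hoeffding's inequality on an $n^{-2}$-net of values of $s$, and note that $\max_j|X_j|\le n$ except with probability $e^{-cn}$. We find that, with probability at least $1-e^{-cn}$,
$$D_i(s;XM)\ge2\kappa\qquad\text{for all } i\text{ and }1\le|s|\le2^b.\tag{19}$$

Suppose (19) holds, $\beta<b$, and $[y']_\beta=[XM]_\beta$. For $|s|\le2^{\beta+1}d^{-2/3}$ we have $D_i(s;y')=D_i(s;XM)+O(d^{-2/3})$. Hence $y'\in\mathcal D_{\beta+1}$. So the cells of side $2^{-\beta}$ that contain a point outside $\mathcal D_{\beta+1}$ have total probability at most $e^{-cn}$ under the law of $XM$. Summing Lemma 3 over these cells gives
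$$\mathbb P\bigl(\mathcal G,\ [U]_\beta\in\mathcal D_\beta,\ [U]_{\beta+1}\notin\mathcal D_{\beta+1}\bigr)\le e^{o(n)-cn}.$$

The condition defining $\mathcal D_{\beta_0}$ is vacuous, since $2^{\beta_0}d^{-2/3}<1$. Summing over $\beta$ shows that $\mathbb P(\mathcal G,[U]_b\notin\mathcal D_b)=o(1)$. Summing Lemma 3 with $\beta=b$ over the grid points in $\mathcal Y\cap\mathcal D_b$ now proves (6). ∎

### Proof of Theorem 3

Condition on an $\omega$ for which both classes $\{i\in\mathcal T:\omega_i=0\}$ and $\{i\in\mathcal T:\omega_i=1\}$ have size $(1/2+o(1))|\mathcal T|$. Passing to subsequences, we may assume that $\Omega_i/d\to\Omega\succ0$ uniformly over $i\in\mathcal T$.

By Lindeberg's theorem, $\xi_i/\sqrt d$ converges in law to $N(0,\Omega)$, uniformly over $i\in\mathcal T$. Two such vectors share only one edge, and its contribution is $O(d^{-1/2})$. By Chebyshev's inequality applied to bounded Lipschitz test functions, their empirical law over either class converges weakly in probability to $N(0,\Omega)$.

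Let $V'$ be the projection of $V$ onto the column space of $\widehat V$. It has full rank, and $\|V'-V\|_F\le C\delta_n\sqrt n$. So $\widehat V\Gamma=V'\Gamma'$ for some $\Gamma'$. On the event (7),
$$AV'=PV'+\xi+o(\sqrt{nd}).$$
For $i\in\mathcal T$ we have $(PV')_i=\mu+O(vd)$, with $\mu$ not depending on $i$. Write $(AV')_i=\mu+\sqrt d\,z_i$. Since $vd=o(\sqrt d)$,
$$\sum_{i\in\mathcal T}\bigl|z_i-\xi_i/\sqrt d\bigr|^2=o(n)$$
uniformly in $\widehat V$. The empirical law of the $z_i$ over either class therefore also converges to $N(0,\Omega)$, uniformly in $\widehat V$ in the bounded Lipschitz metric.

Whether row $i$ keeps at least two entries is determined by $2K^2$ affine inequalities in $z_i$, which are the same for all $i\in\mathcal T$. So this happens exactly when $z_i$ lies in a certain disjoint union of at most $2^{2K^2}$ convex sets.

Weak convergence to an absolutely continuous law on $\mathbb R^K$ is uniform over measurable convex sets (Ranga Rao, 1962, Theorem 4.2). Hence the fraction of nodes declared overlapping is the same in both classes up to $o(1)$, uniformly in $\widehat V,\Gamma,\lambda$. This gives $L_{\mathcal T}=1/2+o(1)$. ∎

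### Proof of Theorem 4

**Part (a).** For $x,y\in[0,1]^n$, put
$$f(x)=\frac{V^\top x}n,\qquad e(x,y)=\frac{x^\top Ay}{nd},\qquad\mu(x,y)=f(x)^\top Bf(y).$$
With probability at least $1-1/n$,
$$|e(x,y)-\mu(x,y)|\le C\sqrt{\mu(x,y)/d}+C/d\qquad\text{for all }x,y\in[0,1]^n.\tag{20}$$
For binary vectors, this is Bernstein's inequality with a union bound over $4^n$ pairs. The diagonal of $P$ contributes at most $1/d$. The general case follows by independent random rounding of $x$ and $y$ and Jensen's inequality.

Assume (20) and the conclusion of Proposition 2, with the columns relabeled. Every $x\in\mathcal X$ has $|f(x)|_1=\alpha+O(d^{-1/2})$. By (9) and (20), for $x,y\in\mathcal X$,
$$e(x,y)=\rho\alpha^2+(1-\rho)\langle f(x),f(y)\rangle+O\Bigl(\sqrt{\langle f(x),f(y)\rangle/d}+r\Bigr).\tag{21}$$
The pure nodes of community $k$ satisfy $\sum_i|\widetilde V_i|_1\ge n/(8K)-Cn/\sqrt d>\alpha n$. So some $x_k^*\in\mathcal X$ is supported on them.

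*The refinement.* Measure the error of the current vectors by
$$\delta=\max_k\sum_{l\ne k}f_l(x_k).$$
Comparison with $x_k^*$ shows that $\delta\le Cd^{-1/2}$ after step 2 of the algorithm.

Suppose $\delta=o(1)$, and let $x$ be the update of $x_k$ in step 3. Put
$$h=\sum_{l\ne k}f(x_l),\qquad u=\langle f(x),h\rangle,\qquad u^*=\langle f(x_k^*),h\rangle,\qquad\delta'=\sum_{l\ne k}f_l(x).$$
Then $h_k\le K\delta$, $h_l\ge\alpha/2$ for $l\ne k$, and $u^*=|f(x_k^*)|_1h_k\le C\delta$.

Minimality of $x$ and (21) give $u\le u^*+C\sqrt{u/d}+C\sqrt{u^*/d}+Cr$. This first implies $u\le C(\delta+r)$. Since $\sqrt{r/d}\le r$, it then implies
$$u-u^*\le C\sqrt{\delta/d}+Cr.$$
On the other hand,
$$u-u^*\ge\delta'(\alpha/2-h_k)+\bigl(|f(x)|_1-|f(x_k^*)|_1\bigr)h_k\ge\alpha\delta'/4-C\delta/\sqrt d.$$
Thus $\delta'\le C\sqrt{\delta/d}+Cr\le\delta/2+Cr$. After $\lceil\log_2d\rceil$ iterations, $\delta\le Cr$, and so
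$$f(x_k)=\bigl(\alpha+O(d^{-1/2})\bigr)e_k+O(r).\tag{22}$$

*The thresholding.* Let $S$ be any set of nodes, and put $f=f(\mathbf 1_S)$. Note that $(Bf)_k\le f_k+K\rho\le C$. By (20) and (22),
$$e(\mathbf 1_S,x_k)/\alpha=(Bf)_k+O\bigl(\sqrt{f_k/d}+r\bigr).$$
The off-diagonal entries of $B^{-1}$ are $O(\rho)$, and $\rho/\sqrt d\le r$. Multiplying by $B^{-1}$ therefore gives
$$\Bigl|\frac1n\sum_{i\in S}R_{ik}-f_k\Bigr|\le C\sqrt{f_k/d}+Cr\le\frac{f_k}4+Cr.\tag{23}$$

First take $S=\{i:V_{ik}=0,\ R_{ik}>v/2\}$. Then $f_k=0$, and (23) gives $v|S|/n\le Cr$. Next take $S=\{i:V_{ik}\ge v,\ R_{ik}\le v/2\}$. Then $n^{-1}\sum_{i\in S}R_{ik}\le f_k/2$, and (23) gives $v|S|/n\le f_k\le Cr$. Summing over $k$ proves (a).

**Part (b).** Sufficiency follows from (a). For necessity, pass to a subsequence on which $v=O(r)$. Along it, $d\min\{v^2/\rho,v\}=O(1)$, with the convention $v^2/0=\infty$.

In Example 1, fix a test node $i$ and reveal $\omega_j$ for all $j\ne i$. Changing $\omega_i$ from 0 to 1 affects only the edges at $i$. Each of their probabilities is at least $\rho d/n$ and increases by at most $2vd/n$.

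For $p+h\le1/2$, the squared Hellinger distance between $\text{Bernoulli}(p)$ and $\text{Bernoulli}(p+h)$ is at most $C\min\{h^2/p,h\}$. For each edge at $i$, this is at most
$$C\,\frac dn\min\{v^2/\rho,\ v\}=O(1/n).$$
The Hellinger affinity between the two laws of $A$ is therefore bounded away from zero. So is the error probability of any guess of $\omega_i$. Averaging over $i\in\mathcal T$ shows that $\mathbb EL$ stays bounded away from zero along the subsequence, for every estimator. ∎
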